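# A Trichotomy for Constraint Violation at $O(\sqrt T)$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with adversarial costs and constraints over a general action set. For convex problems in fixed dimension, Sarkar and Sinha recently obtained $O(\sqrt{T\log T})$ regret with $O(\log^2T)$ cumulative constraint violation (CCV). We determine which constraint classes admit such guarantees, without assuming convexity or finite dimension.

We give a policy whose regret bound depends only on the cost class and whose CCV bound depends only on the constraint class. For every real-valued constraint class, its CCV is optimal up to logarithmic factors in the worst case over cost classes. For pass/fail constraints, the optimal CCV at $O(\sqrt T)$ regret is always $O(1)$, $\Theta(\log^2T)$ or $\Theta(T)$, and two combinatorial dimensions decide which. If regret must be $O(\sqrt T)$ on every time interval, the middle rate becomes $\Theta(\sqrt T\log T)$.

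For convex problems in $\mathbb R^d$, we obtain dimension-free $O(\sqrt T)$ regret with $O(\sqrt d\log^2T)$ CCV. We also show that the optimal CCV under interval regret is $\tilde\Theta_d(T^{(d-1)/(2(d+3))})$, closing a polynomial gap.

## 1 Introduction

In constrained online learning, a learner acts before seeing the cost and the constraint of the current round. It must compete with the best action that satisfies all $T$ constraints, while keeping its own total violation small. The most studied case is Constrained Online Convex Optimization (COCO). Sinha and Vaze (2024) achieved $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV. Sarkar and Sinha (2026b) lowered the CCV to $O(d\log^2T)$ in dimension $d$, at regret $O(\sqrt{dT\log T})$.

The latter proof uses volumes, log-concavity and Grünbaum's inequality. These tools are unavailable when the actions are classifiers, policies or elements of a function space. This raises a basic question: *which property of the constraints makes small violation compatible with optimal regret?*

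We show that the answer is a scale-sensitive Littlestone dimension $L_\gamma$ of the constraint class. Polylogarithmic CCV is attainable for all cost classes of square-root complexity if and only if $L_\gamma\le\gamma^{-1}\mathrm{polylog}(1/\gamma)$. For pass/fail constraints only three rates occur. The rates $\log^2T$ and $\sqrt T\log T$, which arose as upper bounds for particular convex algorithms, are exactly the intermediate rates for static and interval regret.

The upper bound has two steps. First, we charge a penalty $\lambda$ per unit of violation. A minimax argument bounds the penalized regret by a term for the costs plus $\lambda$ times a term for the constraints. The second term is small because a feasible comparator has survived every constraint that was drawn. Second, this bound implies that a large violation makes the regret negative. The surplus pays for a restart with twice the penalty, which can happen only logarithmically often.

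### 1.1 Related work

**Online optimization with constraints:** Long-term adversarial constraints go back to Mannor, Tsitsiklis and Yu (2009). Sinha and Vaze (2024) weight the constraint by a growing function of past violation. Sarkar and Sinha (2026b) use eliminated Hedge mass to pay for a smaller learning rate. Our doubling step is a black-box form of these two ideas. Without costs, the related cutting-plane game has value $\Theta(\sqrt d)$; see Sakaue (2026) and Gupta et al. (2026).

**Lower bounds and interval regret:** Sarkar and Sinha (2026a) prove lower bounds using phases of geometrically growing length, a device we reuse. They also show that weak interval-regret guarantees force $\Omega(T^{(d-1)/(2(d+3))})$ CCV. Projected gradient descent has such a guarantee. Their CCV bound for it is $O_d(\sqrt T)$, and Balasundaram, Mahendran and Vaze (2026) prove $O(T^{1/3})$ in the plane.

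**General hypothesis classes:** We use the minimax approach of Abernethy et al. (2009) and Rakhlin, Sridharan and Tewari (2015). We also use the experts of Ben-David, Pál and Shalev-Shwartz (2009), applied to a partial concept class (Alon et al., 2021). Without costs, our problem contains randomized proper learning in the realizable case (Hanneke, Livni and Moran, 2021). For that problem, Daskalakis and Golowich (2022) obtained bounds through an integral of fat-shattering dimensions, similar to (1) below. The Ramsey argument in Section 6.3 is due to Li et al. (2022).

| Reference | Setting | Regret | CCV |
|---|---|---|---|
| Sinha and Vaze (2024) | COCO | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Sarkar and Sinha (2026b) | COCO | $O(\sqrt{dT\log T})$ | $O(d\log^2T)$ |
| Theorem 2 | any constraint class | $O(\sqrt T)$ | $\sup_\gamma\gamma\min\{L_\gamma,T\}$, up to logarithms |
| Theorem 3 | pass/fail | $O(\sqrt T)$ | $O(1)$, $\Theta(\log^2T)$ or $\Theta(T)$ |
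| Theorem 3 | pass/fail | $O(\sqrt T)$ on intervals | $O(1)$, $\Theta(\sqrt T\log T)$ or $\Theta(T)$ |
| Theorem 4 | COCO | $O(\sqrt T)$ | $O(\sqrt d\log^2T)$ |
| Theorem 4 | COCO | $O(\sqrt T)$ on intervals | $\tilde\Theta_d(T^{(d-1)/(2(d+3))})$ |

## 2 Precursor: Sequential Complexities

Let $\mathcal X$ be the action set, $\mathcal F$ a class of costs with values in $[-1,1]$, and $\mathcal G$ a class of constraints with values in $[0,1]$. The value $g(x)$ is the amount of violation, so $x$ satisfies $g$ when $g(x)=0$. Logarithms are natural unless a base is shown.

A *tree of depth $n$* assigns a function to each binary string of length less than $n$. The sequential Rademacher complexity of the costs is
$$\mathfrak R_T(\mathcal F)=\sup_{(f_v)}\ \mathbb E_\sigma\sup_{x\in\mathcal X}\Big|\sum_{t=1}^T(-1)^{\sigma_t}f_{\sigma_{<t}}(x)\Big|,$$
where $(f_v)$ ranges over $\mathcal F$-valued trees and $\sigma$ is uniform on $\{0,1\}^T$. If all costs have the form $\langle a,\phi(x)\rangle$ for one map $\phi$, with $\|a\|_2,\|\phi(x)\|_2\le1$, then $\mathfrak R_T\le\sqrt T$ by Cauchy–Schwarz.

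Let $\gamma\in(0,1]$. A set $S\subseteq\mathcal X$ *$\gamma$-shatters* a $\mathcal G$-valued tree $(g_v)$ of depth $n$ if every $\sigma\in\{0,1\}^n$ has a witness $u_\sigma\in S$ with
$$g_{\sigma_{<i}}(u_\sigma)=0\ \text{ when }\sigma_i=0,\qquad g_{\sigma_{<i}}(u_\sigma)\ge\gamma\ \text{ when }\sigma_i=1.$$
Let $L_\gamma(S)$ be the supremum of such depths, with $L_\gamma(\emptyset)=-1$. Put $L_\gamma=L_\gamma(\mathcal X)$ and
$$\mathcal D_T=\int_0^1\min\{L_\gamma,T\}\,d\gamma,\qquad \mathcal S_T=\sup_{0<\gamma\le1}\gamma\min\{L_\gamma,T\}.\tag{1}$$
Splitting the integral at $1/T$ gives $\mathcal D_T\le1+\mathcal S_T\log T$.

A *pass/fail* class takes values in $\{0,1\}$. In that case every $L_\gamma$ equals $L$, the dimension of Littlestone (1988) with actions viewed as hypotheses. The *elimination dimension* $\mathsf E$, a form of eluder dimension, is the supremum of the lengths of sequences $(g_1,u_1),\dots,(g_n,u_n)$ such that
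$$g_i(u_i)=1,\qquad g_i(u_j)=0\quad\text{for } i<j.\tag{2}$$
Following the all-zero path of a shattered tree shows that $L\le\mathsf E$.

### 2.1 Minimax and symmetrization

We use two known results.

**Lemma 1 (Fan, 1953).** *Let $\Pi$ be a compact convex subset of a locally convex Hausdorff space, and let $\mathcal Q$ be a convex set. If $\Phi(\pi,Q)$ is convex and continuous in $\pi$ and affine in $Q$, then $\min_\pi\sup_Q\Phi=\sup_Q\min_\pi\Phi$.*

**Lemma 2 (Rakhlin, Sridharan and Tewari, 2015).** *Let $f_1,\dots,f_n$ be an adapted $\mathcal F$-valued process on a finite probability space, and let $\bar f_t$ be the conditional mean of $f_t$ given the past. Then $\mathbb E\|\sum_{t\le n}(f_t-\bar f_t)\|_\infty\le2\mathfrak R_n(\mathcal F)$.*

## 3 Problem formulation

### 3.1 Model and notation

We assume that $\mathcal X$ is compact Hausdorff, all functions are continuous, and both classes contain the zero function. This covers finite action sets and COCO. A pass/fail problem on a bare set can be put in this form by adding pointwise limits of actions, which changes none of $L$, $\mathsf E$ and $\mathfrak R_T$.

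The horizon $T\ge2$ and both classes are known. On round $t$, the learner chooses a regular Borel probability measure $p_t$ on $\mathcal X$. The adversary sees $p_t$ and reveals $f_t\in\mathcal F$ and $g_t\in\mathcal G$. Write $p(h)=\int h\,dp$ and
$$K_0=\mathcal X,\qquad K_t=\{x\in K_{t-1}:g_t(x)=0\}.$$

**Assumption 1 (Common feasibility).** $K_T\ne\emptyset$. We call sequences with this property *legal*.

The performance measures are
$$\mathsf{Regret}_T=\max_{u\in K_T}\sum_{t=1}^T\big(p_t(f_t)-f_t(u)\big),\qquad \mathsf{CCV}_T=\sum_{t=1}^Tp_t(g_t).$$
The *interval regret* is $\max_{a\le b}\max_{u\in K_b}\sum_{t=a}^b(p_t(f_t)-f_t(u))$. In convex problems the learner can play the mean of $p_t$, so it need not randomize.

A policy maps histories to measures, and its guarantees must hold on every legal sequence. The adversary can reveal only zero functions after any round $b$. Hence every guarantee also holds at time $b$, against all of $K_b$.

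For a constraint class $\mathcal G$ and a regret budget $R$, define the optimal violation
$$\mathsf V_{\mathcal G}(T,R)=\sup_{\mathcal F:\ \mathfrak R_T(\mathcal F)\le\sqrt T}\ \ \inf_{\text{policies with regret}\le R}\ \ \sup_{\text{legal sequences}}\mathsf{CCV}_T.$$
Define $\mathsf V^{\rm int}_{\mathcal G}(T,R)$ in the same way using interval regret.

## 4 The Penalty Doubling Algorithm

Set
$$A=\max\{\mathfrak R_T(\mathcal F),\sqrt T\},\qquad W=(8\mathcal D_T+2)\log T.$$
The algorithm uses the following subroutine.

**Proposition 1.** *For every $\lambda>0$ there is a policy $\mathcal A(\lambda)$, with $p_t$ supported on $K_{t-1}$, such that for all $a\le b$ and $u\in K_b$,*
$$\sum_{t=a}^b\big(p_t(f_t)-f_t(u)\big)+\lambda\sum_{t=a}^bp_t(g_t)\le24A+\lambda W.\tag{3}$$

Restricting the action set increases neither $A$ nor $W$. We may therefore start $\mathcal A(\lambda)$ at any time on the current feasible set.

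> **Algorithm 1: Penalty Doubling $(R)$**
>
> For phases $j=0,1,2,\dots$, until the horizon ends:
> 1. Set $\lambda_j=2^jR/(2W)$.
> 2. Start a fresh copy of $\mathcal A(\lambda_j)$ on the current feasible set.
> 3. Follow it until the violation accumulated in this phase is at least $6W$.

**Theorem 1.** *Let $\mathcal F$ and $\mathcal G$ be arbitrary, and let $R\ge48A$.*

1. *Algorithm 1 has $\mathsf{Regret}_T\le R$ and $\mathsf{CCV}_T\le7W\log_2(2+4T/R)$.*
2. *The policy $\mathcal A(\lambda_0)$, run without restarts, has interval regret at most $R$ and $\mathsf{CCV}_T\le W(2+4T/R)$.*

**Tightness of the bounds:** The next two theorems apply to each constraint class individually. In both, $R=c\sqrt T$ for a fixed $c\ge48$.

**Theorem 2 (Real-valued constraints).** *For every $\mathcal G$ and every $T\ge65c^2$,*
$$\Omega_c(\mathcal S_T)\le\mathsf V_{\mathcal G}(T,R)\le O\big((1+\mathcal S_T)\log^3T\big).$$
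*The optimal violation is polylogarithmic in $T$ if and only if $L_\gamma\le\gamma^{-1}\mathrm{polylog}(1/\gamma)$ as $\gamma\to0$. If $L_\gamma\asymp\gamma^{-p}$ with $p>1$, it is $\tilde\Theta(T^{1-1/p})$.*

**Theorem 3 (Trichotomy).** *Every pass/fail class falls in exactly one row of the following table, where $T\to\infty$.*

| Class | $\mathsf V_{\mathcal G}(T,R)$ | $\mathsf V^{\rm int}_{\mathcal G}(T,R)$ |
|---|---|---|
| $\mathsf E<\infty$ | at most $\mathsf E$ | at most $\mathsf E$ |
| $\mathsf E=\infty$, $L<\infty$ | $\Theta(\log^2T)$ | $\Theta(\sqrt T\log T)$ |
| $L=\infty$ | $\Theta(T)$ | $\Theta(T)$ |

*For $1\le\ell\le T^{1/4}$, the worst rates among classes with $L\le\ell$ are $\Theta_c(\ell\log^2T)$ and $\Theta_c(\ell\sqrt T\log T)$.*

Linear equations in finitely many unknowns belong to the first row. Constraints that each forbid one of infinitely many actions belong to the second. Thresholds $x\le\theta$ on an infinite ordered set belong to the third, even when the set has a least element that is known to be safe.

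## 5 Proof of Theorem 1

### 5.1 Two Probabilistic Results

Let $z_t=(f_t,g_t)$, and draw $z_1,\dots,z_T$ from a finitely supported distribution $Q$ on legal sequences. Let $\bar f_t$ and $\bar g_t$ be the conditional means of $f_t$ and $g_t$ given $z_{<t}$.

**Lemma 3 (Surviving actions were rarely at risk).**
$$\mathbb E\max_{u\in K_T}\sum_{t=1}^T\bar g_t(u)\le4\mathcal D_T\log T.$$

*Proof.* We have $\bar g_t(u)=\int_0^1Q(g_t(u)\ge\gamma\mid z_{<t})\,d\gamma$, and $\log_2(2T+1)\le4\log T$. It therefore suffices to prove that, for each $\gamma$,
$$\mathbb E\max_{u\in K_T}\sum_tQ(g_t(u)\ge\gamma\mid z_{<t})\le\min\{T,\ L_\gamma\log_2(2T+1)\}.\tag{4}$$
The bound $T$ is trivial, so assume $L_\gamma<\infty$.

*A second sample.* Generate the process as follows. Given $z_{<t}$, draw two independent candidates $z_t^0,z_t^1$ from the conditional law. Then draw a fair bit $\sigma_t$ and set $z_t=z_t^{\sigma_t}$. Given the entire sequence $z$, the discarded candidate of round $t$ has law $Q(\cdot\mid z_{<t})$. By Jensen's inequality, the left side of (4) is at most $\mathbb EN$, where
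$$N=\max_{u\in K_T}\#\{t:g_t^{1-\sigma_t}(u)\ge\gamma\}.$$

*A family of predictors.* List the candidates as $h_1,\dots,h_{2T}=g_1^0,g_1^1,\dots,g_T^0,g_T^1$. Each $I\subseteq[2T]$ with $|I|\le L_\gamma$ defines a predictor. It maintains a set $S$, initially $\mathcal X$. On reading $h_s$, it forms
$$S^0=S\cap\{h_s=0\},\qquad S^1=S\cap\{h_s\ge\gamma\}.$$
The *default* label is the $b$ that maximizes $L_\gamma(S^b)$, with ties going to $0$. If $s\notin I$, the predictor outputs the default. If $s\in I$, it outputs the other label $b$ and replaces $S$ by $S^b$.

For nonempty $S$, the non-default part has dimension at most $L_\gamma(S)-1$. Otherwise, shattered trees for the two parts could be joined under $h_s$ to give a deeper tree for $S$.

Given an action $u$, build $I$ by including $s$ exactly when $u$ lies in the non-default part. Then $u$ stays in $S$, so $|I|\le L_\gamma$. This predictor outputs $0$ whenever $h_s(u)=0$, and $1$ whenever $h_s(u)\ge\gamma$.

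*A supermartingale.* Fix $I$, and let $b_t^0,b_t^1$ be its outputs on $g_t^0,g_t^1$. They are determined before $\sigma_t$ is drawn. Define
$$Y_I=\prod_{t=1}^T(1-b_t^{\sigma_t})\,2^{\,b_t^{1-\sigma_t}}.$$
Each factor has conditional mean $0$ if $b_t^0=b_t^1=1$, and conditional mean $1$ otherwise. Thus $\mathbb EY_I\le1$.

Let $u\in K_T$ attain $N$. Its predictor outputs $0$ on every selected candidate and $1$ on at least $N$ discarded ones, so it has $Y_I\ge2^N$. Hence
$$2^{\mathbb EN}\le\mathbb E2^N\le\sum_I\mathbb EY_I\le(2T+1)^{L_\gamma},$$
which proves (4). ∎

**Lemma 4 (Fluctuations on intervals).** *Suppose $x_t$ is a function of $z_{<t}$. Then*

1. $\mathbb E\max_{a\le b}\big\|\sum_{t=a}^b(\bar f_t-f_t)\big\|_\infty\le20A$;
2. $\mathbb E\max_{a\le b}\sum_{t=a}^b(f_t-\bar f_t)(x_t)\le4A$;
3. $\mathbb E\max_{a\le b}\sum_{t=a}^b(g_t-2\bar g_t)(x_t)\le2\log T$.

*Proof.* (1) Let $M_n=\sum_{t\le n}(\bar f_t-f_t)$. Divide time into segments, ending a segment as soon as $M$ has moved by at least $4A$ in norm since the segment began. Apply Lemma 2 conditionally on the history at the start of a segment. Doob's inequality shows that the segment is completed with probability at most $1/2$. The number $J$ of completed segments therefore has $\mathbb EJ\le1$.

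Each increment has norm at most $2\le2A$, so $\max_n\|M_n\|_\infty\le6AJ+4A$. This has mean at most $10A$, and an interval sum is a difference of two partial sums.

(2) The summands are martingale differences with conditional variance at most $1$. By Doob's $L^2$ inequality, the largest absolute partial sum has mean at most $2\sqrt T$.

(3) On $[0,1]$ we have $e^y\le1+2y$. Hence the exponential of each interval sum has mean at most $1$. Sum over the at most $T^2$ intervals and apply Jensen's inequality. ∎

### 5.2 Proof of Proposition 1

Let $\Pi$ be the set of policies with $p_t$ supported on $K_{t-1}$. It is a product, over histories, of weak-* compact convex sets of measures. By Tychonoff's theorem it is compact.

For a legal sequence $z$, let $\Phi(\pi,z)$ be the maximum of the left side of (3) over $a\le b$ and $u\in K_T$. As a function of $\pi$, this is a maximum of finitely many continuous affine functions. By Lemma 1, it suffices to find, for each finitely supported $Q$, a policy with $\mathbb E_Q\Phi\le24A+\lambda W$.

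Given $Q$, play the point mass at
$$x_t\in\arg\min_{x\in K_{t-1}}\big(\bar f_t(x)+2\lambda\bar g_t(x)\big).$$
Every $u\in K_T$ is a candidate in this minimization. Therefore
$$f_t(x_t)-f_t(u)+\lambda g_t(x_t)\le(\bar f_t-f_t)(u)+(f_t-\bar f_t)(x_t)+\lambda(g_t-2\bar g_t)(x_t)+2\lambda\bar g_t(u).$$
Sum over $[a,b]$, maximize, and take expectations. Lemma 4 bounds the first three terms by $24A+2\lambda\log T$. The last term is nonnegative, so Lemma 3 bounds its contribution by $8\lambda\mathcal D_T\log T$.

This proves (3) for $u\in K_T$. Continuing with zero functions after round $b$ extends it to $u\in K_b$. ∎

### 5.3 Proof of the CCV Bound

Fix $u\in K_T$. Let $r_j$ be the regret against $u$ in phase $j$, and let $v_j$ be the violation in that phase. Since $24A\le R/2\le\lambda_jW$, inequality (3) gives
$$r_j\le2^jR-\lambda_jv_j.\tag{5}$$
A completed phase has $v_j\ge6W$, and hence
$$r_j\le-2^{j+1}R.\tag{6}$$
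Since $r_j\ge-2T$, phase $j$ can be completed only if $2^j\le T/R$. There are thus at most $\log_2(2+4T/R)$ phases. Each contributes at most $6W+1\le7W$ to the CCV.

Without restarts, (5) holds with $j=0$ over the whole horizon. It gives $\mathsf{CCV}_T\le(R+2T)/\lambda_0=W(2+4T/R)$.

### 5.4 Proof of the Regret Bound

Let $J$ be the last phase. If $J=0$, then (5) gives regret at most $R$. If $J\ge1$, then $r_J\le2^JR$ by (5) and $r_{J-1}\le-2^JR$ by (6). All earlier phases have negative regret, so the total is at most zero.

Without restarts, (3) bounds the regret on every interval by $24A+\lambda_0W\le R$. This proves Theorem 1. ∎

## 6 Proofs of Theorems 2 and 3

Both lower bounds use a cost class consisting of $0$ and functions $-\phi_v$ with $\sum_v\phi_v(x)^2\le1$. As noted in Section 2, such a class has $\mathfrak R_T\le\sqrt T$. Any function left unspecified on a round is zero.

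### 6.1 A Lower Bound from Shattered Trees

**Lemma 5.** *Let $1\le n\le\min\{L_\gamma,T\}$. There is a cost class with $\mathfrak R_T\le\sqrt T$ on which every policy can be forced to have $\mathsf{Regret}_T\ge T/(8\sqrt n)$ or $\mathsf{CCV}_T\ge\gamma n/8$.*

*Proof.* Take a $\gamma$-shattered tree $(g_v)$ of depth $n$, and put $h_v=\min\{g_v/\gamma,1\}$. Define continuous functions by
$$w_\emptyset=1,\qquad w_{v1}=w_vh_v,\qquad w_{v0}=w_v(1-h_v),\qquad \phi_v=w_{v1}/\sqrt n.$$
The $w_v$ are nonnegative and sum to $1$ on each level, so $\sum_v\phi_v^2\le1$. Also $\phi_v\le g_v/(\gamma\sqrt n)$.

The adversary walks down from the root, spending at most $r=\lfloor T/n\rfloor$ rounds at each node $v$:

- If $p_t(g_v)\ge\gamma/4$, it reveals the constraint $g_v$ and moves to $v0$.
- Otherwise it reveals the cost $-\phi_v$. After $r$ such rounds it moves to $v1$.

Let $\sigma$ be the leaf reached. The witness $u_\sigma$ satisfies every revealed constraint, so the sequence is legal. If at least half the bits of $\sigma$ are $0$, the CCV is at least $\gamma n/8$.

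Otherwise at least half the bits are $1$. At each corresponding node, $\phi_v(u_\sigma)=1/\sqrt n$. So the total cost of $u_\sigma$ is at most $-r\sqrt n/2$. The learner's cost is at least $-1/(4\sqrt n)$ on each of at most $rn$ rounds. Its regret is therefore at least $r\sqrt n/4\ge T/(8\sqrt n)$. ∎

*Proof of Theorem 2.* For each $\gamma$ with $L_\gamma\ge1$, take $n=\min\{L_\gamma,\lfloor T/(65c^2)\rfloor\}$. Then $T/(8\sqrt n)>R$, so Lemma 5 gives the lower bound. The upper bound follows from Theorem 1 and $\mathcal D_T\le1+\mathcal S_T\log T$.

If $\mathcal S_T$ is polylogarithmic, taking $T=\lceil\gamma^{-2}\rceil$ gives $L_\gamma\le\gamma^{-1}\mathrm{polylog}(1/\gamma)$ for small $\gamma$. The converse holds because scales below $1/T$ contribute at most $1$ to $\mathcal S_T$. Finally, $L_\gamma\asymp\gamma^{-p}$ with $p>1$ gives $\mathcal S_T\asymp T^{1-1/p}$. ∎

### 6.2 A Lower Bound from Stars

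An *$(\ell,m)$-star* consists of pass/fail constraints $g_{k,i}$, for $k\in[\ell]$ and $i\in[m]$, with the following property. For every $(i_1,\dots,i_\ell)\in[m]^\ell$, some action violates $g_{1,i_1},\dots,g_{\ell,i_\ell}$ and no other constraint of the star.

**Lemma 6.** *Suppose $\mathcal G$ contains an $(\ell,JN)$-star, where $N\ge2$. There is a cost class with $\mathfrak R_T\le\sqrt T$ on which the adversary can force*
$$\mathsf{CCV}_T\ge\min\Big\{\frac T{8N},\ \frac{J\ell}4\log\frac N2\Big\}$$
*in each of the following cases:*

1. *the policy guarantees regret at most $R$, and $2^J\le T/(4R)$;*
2. *the policy guarantees interval regret at most $R$, and $J\le T/(4R)$.*

*Proof.* Split $[JN]$ into blocks $I_1,\dots,I_J$ of size $N$. Let $U_j$ be the set of actions $x$ such that, for every $k$, the least $i$ with $g_{k,i}(x)=1$ exists and lies in $I_j$. These sets are disjoint and have continuous indicators. Take $\phi_j=\mathbf 1_{U_j}$.

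The adversary runs phases $j=1,\dots,J$, each consisting of stages $k=1,\dots,\ell$. In stage $k$ of phase $j$, call $i\in I_j$ *live* if $g_{k,i}$ has not been revealed. Let $s$ be the number of live indices. The stage ends when $s=1$. Until then, each round falls into one of two cases.

**Case I: $p_t(U_j)<1/2$.** The adversary reveals the cost $-\phi_j$.

**Case II: $p_t(U_j)\ge1/2$.** Then $\sum_{i\in I_j}p_t(g_{k,i})\ge1/2$. If the live indices contribute at least $1/4$, the adversary reveals a live constraint with violation at least $1/(4s)$. Otherwise it repeats an old constraint with violation at least $1/(4N)$.

For each $k$, at least one index of $I_j$ is never revealed. By the star property, some action in $U_j$ stays feasible. In particular, the sequence is legal.

Let $\tau_j$ count the Case I rounds of phase $j$, and put $\Sigma_j=\tau_1+\dots+\tau_j$. A feasible action in $U_j$ has cost $-\tau_j$ through phase $j$, while the learner has cost at least $-\Sigma_j/2$.

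- Under condition 1, this gives $\tau_j\le2R+\Sigma_{j-1}$. Hence $\Sigma_J\le2R(2^J-1)\le T/2$.
- Under condition 2, comparison on phase $j$ alone gives $\tau_j\le2R$. Hence again $\Sigma_J\le T/2$.

These estimates also cover a phase cut short by the horizon.

If the horizon ends first, at least $T/2$ rounds are in Case II, and the CCV is at least $T/(8N)$. Otherwise all $J\ell$ stages finish, and each contributes at least $\frac14\sum_{s=2}^N\frac1s\ge\frac14\log\frac N2$. ∎

### 6.3 Proof of the Trichotomy

**Case I: $\mathsf E<\infty$.** Both policies of Theorem 1 are supported on $K_{t-1}$. Each round with positive violation thus has an action $u_t\in K_{t-1}$ with $g_t(u_t)=1$. These pairs satisfy (2), so there are at most $\mathsf E$ such rounds.

**Case II: $\mathsf E=\infty$ and $L<\infty$.** Since $\mathcal D_T\le L$, Theorem 1 gives both upper bounds.

For the lower bounds, take a long sequence satisfying (2), and color each pair $i<j$ by $g_j(u_i)$. Ramsey's theorem gives a monochromatic subsequence of any prescribed length $m$. If its color is $1$, then $g_j(u_i)=1$ exactly when $i\le j$. Binary search then shows that $L\ge\lfloor\log_2m\rfloor$. For large $m$ the color must therefore be $0$, which gives a $(1,m)$-star.

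Apply Lemma 6 with $N=\lceil T^{1/8}\rceil$. Take $J=\lfloor\log_2(T/(4R))\rfloor$ for static regret and $J=\lfloor T/(4R)\rfloor$ for interval regret. For large $T$ the second term of the minimum is the smaller one. It is $\Omega_c(\log^2T)$ and $\Omega_c(\sqrt T\log T)$, respectively.

**Case III: $L=\infty$.** Here $\mathcal S_T=T$, so Theorem 2 gives a linear lower bound. It also applies to interval regret, which is at least the static regret. The CCV never exceeds $T$.

For the last claim, take $\mathcal X=[JN]^\ell$ and $g_{k,i}(x)=\mathbf 1\{x_k=i\}$. Each node on the all-one path of a shattered tree must fix a new coordinate, so $L\le\ell$. Lemma 6, with the same $J$ and $N$, matches Theorem 1 whenever $\ell\le T^{1/4}$. ∎

## 7 Extension to Convex Costs and Constraints

Now let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $D$. Costs and constraints are convex and $G$-Lipschitz. The learner plays a point $x_t$, which the adversary sees. The constraint is $g_t\le0$, and the violation is $(g_t(x_t))_+$.

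**Theorem 4.**

1. *Some deterministic policy has regret at most $48GD\sqrt T$ and CCV $O(GD\sqrt d\log^2T)$.*
2. *There is an absolute constant $C$ such that the following holds for $d\ge2$ and $C\sqrt T\le R\le T$. Some deterministic policy has interval regret at most $GDR$ and*
$$\mathsf{CCV}_T=O_d\Big(GD\,(T/R)^{\frac{d-1}{d+3}}\log^3T\Big).$$
*On a Euclidean ball, every policy with this interval regret has worst-case CCV $\Omega_d\big(GD\,(T/R)^{\frac{d-1}{d+3}}\big)$ once $T/R$ is large enough.*

For the upper bounds, normalize so that $G=D=1$ and $0\in\mathcal X$. Replace each cost by $\langle\nabla_t,x\rangle$, where $\nabla_t$ is a subgradient at $x_t$ of norm at most $1$. This can only increase regret, and the resulting class has $\mathfrak R_T\le\sqrt T$.

### 7.1 Static regret

Run Algorithm 1 with budget $48\sqrt T$ and play the mean $x_t$ of $p_t$. Give it the constraint
$$\hat g_t(x)=\big(g_t(x_t)+\langle a_t,x-x_t\rangle\big)_+,\qquad a_t\in\partial g_t(x_t),\quad\|a_t\|\le1.$$
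This function vanishes on feasible actions and takes values in $[0,1]$. By Jensen's inequality, $(g_t(x_t))_+\le p_t(\hat g_t)$. It remains to show that $\mathcal D_T=O(\sqrt d)$.

Consider a $\gamma$-shattered tree of depth $n$ with labels $(b+\langle a,x\rangle)_+$, where $\|a\|\le1$. Let $\sigma$ be a uniform leaf, and put $Y=u_\sigma+\frac\gamma2Z$ with $Z$ an independent standard Gaussian vector. The capacity bound for the Gaussian channel gives, in bits,
$$I(\sigma;Y)\le\frac d2\log_2\Big(1+\frac4{d\gamma^2}\Big).$$
Given $\sigma_{<i}$, the test $b+\langle a,Y\rangle\ge\gamma/2$ recovers $\sigma_i$ with error probability at most $\Pr(Z_1\ge1)<0.16$. Fano's inequality gives $H(\sigma_i\mid\sigma_{<i},Y)\le2/3$. The chain rule then gives $I(\sigma;Y)\ge n/3$. Consequently,
$$\mathcal D_T\le\int_0^\infty\frac{3d}2\log_2\Big(1+\frac4{d\gamma^2}\Big)d\gamma=\frac{3\pi}{\log2}\sqrt d.$$
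Theorem 1 now proves part 1. ∎

### 7.2 Interval regret

The next lemma passes to an outer parallel body, as in Dudley (1974).

**Lemma 7.** *Let $C_0\supseteq C_1\supseteq\cdots$ be nonempty compact convex sets inside a ball of radius $d$ in $\mathbb R^d$. Put $\Delta_t=\max_{y\in C_{t-1}}\operatorname{dist}(y,C_t)$. Then $\sum_t\min\{\Delta_t,1\}^{(d+1)/2}=O_d(1)$.*

*Proof.* Let $\mathbb B$ be the unit ball, and let $y$ attain $\Delta_t>0$. For some unit vector $\nu$, the set $C_t+\mathbb B$ lies in $\{x:\langle\nu,x-y\rangle\le1-\Delta_t\}$. On the other hand, $y+\mathbb B\subseteq C_{t-1}+\mathbb B$. So the parallel body loses a cap of height $\min\{\Delta_t,1\}$, which has volume $\Omega_d(\min\{\Delta_t,1\}^{(d+1)/2})$. The losses sum to at most $\operatorname{vol}(C_0+\mathbb B)$. ∎

We construct a policy with interval regret $O(R)$, with an absolute constant. Rescaling $R$ then gives the stated bound. We may assume that $\mathcal X$ is full-dimensional and, by padding, that $T$ is a power of two.

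Put $\varepsilon=(R/T)^{2/(d+3)}$, and let $\tau$ be the largest power of two not exceeding $R/\varepsilon$. Then $T/\tau\le2\varepsilon^{-(d+1)/2}$. Define $\Delta_t$ using the feasible sets $K_t$. Call round $t$ *deep* if $\Delta_t>\varepsilon$, and *shallow* otherwise.

Our policy always plays within distance $\varepsilon$ of $K_{t-1}$. By Lemma 7, its violation on deep rounds is at most
$$\sum_{\Delta_t>\varepsilon}2\Delta_t=O_d(\varepsilon^{-(d-1)/2}).\tag{7}$$
The policy combines proposals from two kinds of learners.

**Block learners.** On each dyadic block of length $n>\tau$, run Algorithm 1 on the current feasible set, with horizon $n$ and budget $48\sqrt n$. Give it the constraints $\min\{(g_t)_+/\varepsilon,1\}$, and let it propose the mean of its distribution.

Witnesses of a $\gamma$-shattered tree are $\gamma\varepsilon$-separated. A packing bound gives $L_\gamma\le d\log_2(3/(\gamma\varepsilon))$, so $\mathcal D_n=O(d\log T)$. On shallow rounds the truncation is inactive on $K_{t-1}$. Each block learner therefore has violation $O(\varepsilon d\log^3T)$ on shallow rounds. There are fewer than $T/\tau$ block learners, for a total of
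$$O_d(\varepsilon^{-(d-1)/2}\log^3T).\tag{8}$$

**The fast learner.** Start from $y_1=0$, and let $y_{t+1}$ be the projection of $y_t-\nabla_t/\sqrt T$ onto $K_t$. The usual telescoping argument (Zinkevich, 2003) gives interval regret at most $\sqrt T$.

Let $\tilde K_t=\{x\in\mathcal X:g_s(x)\le1/T\text{ for all }s\le t\}$. As in Sarkar and Sinha (2026b), this set contains $u+(\mathcal X-u)/T$ for any feasible $u$. Its volume is thus at least $T^{-d}\operatorname{vol}(\mathcal X)$.

Work in epochs. At the start of an epoch, John's theorem provides a center $o$ and a centered ellipsoid $\mathcal E$ such that the current relaxed set lies between $o+\mathcal E$ and $o+d\mathcal E$. The learner proposes
$$y_t'=(1-\varepsilon)y_t+\varepsilon o.$$
The epoch ends when $o+\mathcal E/2\not\subseteq\tilde K_t$. By separation, the relaxed set has then lost the interior of a translate of $\mathcal E/4$. This is at least a fraction $(4d)^{-d}$ of its volume, so there are $O_d(\log T)$ epochs.

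Consider a round that does not end an epoch. If $y_t=z+e$ with $z\in\tilde K_t$ and $e\in\varepsilon\mathcal E/2$, then
$$y_t'=(1-\varepsilon)z+\varepsilon\Big(o+\frac{1-\varepsilon}\varepsilon e\Big)\in\tilde K_t.$$
So $y_t'\notin\tilde K_t$ requires $y_t\in\tilde K_{t-1}$ to be farther than $\varepsilon/2$ from $\tilde K_t$ in the norm of $\mathcal E$. Lemma 7, applied in that norm, allows $O_d(\varepsilon^{-(d+1)/2})$ such rounds per epoch.

A shallow round has violation at most $2\varepsilon$, and a round with $y_t'\in\tilde K_t$ has violation at most $1/T$. The fast learner's violation on shallow rounds is therefore also bounded by (8). Its regret on an interval of length at most $\tau$ is at most $\sqrt T+\varepsilon\tau=O(R)$.

**Combining the proposals.** We combine over dyadic blocks, in the spirit of Daniely, Gonen and Shalev-Shwartz (2015). A block of length $\tau$ outputs the fast learner's proposal. A block of length $n>\tau$ outputs a convex combination of its own learner's proposal and the output of its current half. Its mixing weight follows projected gradient descent on $[0,1]$ with step $1/\sqrt n$. On any subinterval, its cost exceeds that of either input by at most $\sqrt n$.

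We play the output of the root block. It is a convex combination of proposals, so it lies within $\varepsilon$ of $K_{t-1}$, and its violation is at most the sum of theirs. Bounds (7) and (8) give the claimed CCV.

To bound the regret on an interval, descend from the root through the blocks that meet it. Stop at any block of length greater than $\tau$ that is contained in the interval, and use its block learner. At length $\tau$, use the fast learner. At most four blocks of each length are visited. The regret is therefore $O(R+\sum_{2^k\le T}2^{k/2})=O(R)$.

**The lower bound.** We include the layered construction of Sarkar and Sinha (2026a) for a general budget $R$. Work on the unit ball, absorbing constant factors into $R$.

Choose $\Omega_d(\varepsilon^{-(d-1)/2})$ unit vectors $\nu_i$ with pairwise inner products at most $1-2\varepsilon$. List the points $r\nu_i$, for $r=1,1-\varepsilon,\dots$ down to $1/2$, in order of decreasing $r$. The constraint $\langle\nu_i,x\rangle\le r-\varepsilon$ is satisfied by the origin and by every point listed after $r\nu_i$.

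For each point in turn, the adversary reveals the cost $-\langle\nu_i,x\rangle$ until the learner plays $\langle\nu_i,x_t\rangle\ge r-\varepsilon/2$. It then reveals the constraint, causing violation at least $\varepsilon/2$. Interval regret against $r\nu_i$ limits this phase to $2R/\varepsilon+1$ rounds. Hence $\Omega_d(\varepsilon^{-(d+1)/2})$ phases finish, and the CCV is $\Omega_d(\varepsilon^{-(d-1)/2})$. ∎

## 8 Conclusion

In the worst case over costs of square-root complexity, the Littlestone dimensions of a constraint class determine its optimal violation up to logarithmic factors. For pass/fail constraints, the Littlestone and elimination dimensions determine the exact order in $T$, under both static and interval regret.

Three limitations remain. Proposition 1 is proved by a minimax argument and gives no efficient implementation. Theorem 2 leaves a factor $\log^3T$ between its bounds. Finally, the costs in Section 6 need not be convex, so those lower bounds do not determine the power of $\log T$ in COCO.

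## References

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin (2009). A stochastic view of optimal regret through minimax duality. *COLT*.
- N. Alon, S. Hanneke, R. Holzman and S. Moran (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- H. Balasundaram, K. K. Mahendran and R. Vaze (2026). Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671.
- S. Ben-David, D. Pál and S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- A. Daniely, A. Gonen and S. Shalev-Shwartz (2015). Strongly adaptive online learning. *ICML*.
- C. Daskalakis and N. Golowich (2022). Fast rates for nonparametric online learning: from realizability to learning in games. *STOC*.
- R. M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.
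- K. Fan (1953). Minimax theorems. *PNAS* 39.
- A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. P. Woodruff (2026). Optimal and efficient online inverse optimization. arXiv:2610.08735.
- S. Hanneke, R. Livni and S. Moran (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*.
- G. Li, P. Kamath, D. J. Foster and N. Srebro (2022). Understanding the eluder dimension. *NeurIPS*.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2.
- S. Mannor, J. N. Tsitsiklis and J. Y. Yu (2009). Online learning with sample path constraints. *JMLR* 10.
- A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* 161.
- S. Sakaue (2026). Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.
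- D. Sarkar and A. Sinha (2026a). A geometric approach to constrained online learning. arXiv:2605.21107.
- D. Sarkar and A. Sinha (2026b). $\tilde O(\sqrt T)$ regret and polylogarithmic constraint violation for COCO. arXiv:2610.03983.
- A. Sinha and R. Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
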